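\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}

\title{\bf Strategic Optimism and Equilibrium Selection in Games with
Vanishing Non-Probabilistic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Walrand proposed that players without a prior should choose their
degree of optimism strategically. This paper shows that the proposal yields
a theory of equilibrium selection. We consider $n$-player games with
strategic complements in which each reward is monotone in the strategies of
the others, higher types favor higher strategies, and extreme types have
dominant strategies. A player knows only that the other types lie in windows
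around her own. Given the attitudes, for almost every shape of the windows,
all uncertainty equilibria converge to a single Nash equilibrium as the
windows shrink, except at countably many types. In this limit optimism is
weakly dominant for every player, and no undominated decision rule does
better. If all externalities have the same sign, optimists select the
Pareto-best Nash equilibrium for every shape. For conflicting interests, we
characterize when the selection is independent of the shape. In finite games
the selection is given by a mean-payoff game, and computing it is
polynomial-time equivalent to solving such games.
\end{abstract}

\section{Introduction}

We study one-shot games in which a player knows a set that contains the types
of her opponents and has no distribution on that set. Following Hurwicz
\cite{hurwicz}, she weighs the best case against the worst case. The weight
on the best case is her \emph{attitude}. Lee and Walrand \cite{lw} let the
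players choose their attitudes in a first stage, hoping that this would
determine both the decision criterion and the strategies. They analyzed two
examples and gave conditions under which pessimism is not dominant in
symmetric two-player games. Their first stage is defined only when the second
stage has a unique equilibrium, and they give no general condition for
uniqueness.

We carry out their program for a broad class of coordination games, where
even full information leaves the strategies undetermined. The games have
strategic complements and monotone externalities. Higher types favor higher
strategies, and the extreme types have dominant strategies. The number of
players is arbitrary and the strategy sets are compact subsets of $\R$. We
change the information structure of \cite{lw} in one respect: the set of
types that a player considers possible is a window around her own type. We
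then let the windows shrink and obtain three results.

First, given the attitudes, for almost every shape of the windows the
equilibrium is essentially unique in the limit and selects a Nash equilibrium
of the full information game. Second, in this limit optimism is weakly
dominant for every player, even when interests conflict. It remains optimal
if a player may switch to any rule that avoids dominated strategies, such as
minimax regret or expected reward under a belief of her choice. Third, we
identify what the optimists play. If the externalities have a common sign,
they play the Pareto-best Nash equilibrium, however risky it is. Otherwise
the players form two camps, and each camp plays its favorite equilibrium
given the other. In finite games, a mean-payoff game decides among such
profiles.

The closest earlier work is on Bayesian global games. Carlsson and van Damme
\cite{cvd} showed that vanishing noise selects the risk-dominant equilibrium
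of a $2\times2$ game. Frankel, Morris and Pauzner \cite{fmp} proved limit
uniqueness for games with strategic complements and showed that the selection
can depend on the noise. Basteck, Dani\"els and Heinemann \cite{bdh}
characterized that selection. Without a common prior, the selection moves
with the players' sentiments \cite{iy,mathevet}, and under a richness
assumption any rationalizable action is selected by some perturbation of
beliefs \cite{wy}. Ui \cite{ui} studies binary-action global games with
maxmin players and multiple priors. In these papers the beliefs and the
decision criterion are given. Here there is no prior, and the players choose
the criterion.

Other work concerns optimism directly. Eichberger and Kelsey \cite{ek} and
Guarino and Ziegler \cite{gz} study fixed attitudes toward the opponents'
strategies, and Meir and Parkes \cite{mp} use distance-based uncertainty
about those strategies. Schipper \cite{schipper} finds that evolution in
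finite populations favors pessimism in a class of supermodular games. The
commitment value of a bias is well known \cite{hss}. In particular, Heller
and Winter \cite{hw} show that strategically chosen beliefs are wishful in
two-player games with complements. Their concept does not select among Nash
equilibria, since each one is a biased-belief equilibrium outcome.

The proofs use the lattice methods of \cite{mr,topkis}. The ideas of
translating one equilibrium against another and of cutting an equilibrium
where it is nearly flat come from \cite{fmp}, and our fronts are analogous to
the attainable profiles of \cite{bdh}. The uniqueness theorem of \cite{fmp}
assumes noise with a density. A Hurwicz player acts as if her belief had two
atoms, and uniqueness can then fail. We show that an arbitrarily small shift
of the windows lifts the least equilibrium above the former greatest one, so
that failure is exceptional.

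Section \ref{sec:model} defines the model and Section \ref{sec:examples}
gives two examples. Section \ref{sec:unique} establishes existence,
convergence and uniqueness. Section \ref{sec:dominant} shows that optimism is
dominant. Section \ref{sec:play} describes the selected equilibrium, and
Section \ref{sec:finite} computes it in finite games. Section
\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Uncertainty Equilibrium}
\label{sec:model}

We first describe the rewards, then the information, and then the choice of
attitudes. Vectors are ordered coordinatewise, and $\|\cdot\|$ is the
$\ell^1$ norm.

\begin{define}[Certainty Game $\mathcal G_o(\theta)$]
There are $n\ge2$ players. Player $i$ has a nonempty compact strategy set
$X_i\subset\R$, a type $\theta_i\in\Theta=[\alpha,\beta]$ with
$\alpha<\beta$, and a continuous reward $u_i(x_i,y,\theta_i)$, where
$y\in X_{-i}$ lists the strategies of the others. In $\mathcal G_o(\theta)$
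it is common knowledge that all types equal $\theta$.
\end{define}

Nash equilibria are always pure. For $x<x'$ in $X_i$, let
\[
D_i(x,x';y,\theta):=u_i(x',y,\theta)-u_i(x,y,\theta).
\]
The following assumptions hold throughout the paper.
\begin{itemize}
\item[(A1)] \emph{Complements.} $D_i$ is nondecreasing in $y$.
\item[(A2)] \emph{Monotone externalities.} The players split into two camps
$H$ and $L$, one of which may be empty. The reward $u_i$ is nondecreasing in
$y$ for $i\in H$ and nonincreasing in $y$ for $i\in L$.
\item[(A3)] \emph{Higher types favor higher strategies.} There is $\kappa>0$
such that $D_i(x,x';y',\theta')>D_i(x,x';y,\theta)$ whenever
$\theta'-\theta>\kappa\|y'-y\|$.
\item[(A4)] \emph{Extreme types.} The strategy $\min X_i$ is strictly
dominant for type $\alpha$, and $\max X_i$ is strictly dominant for type
$\beta$.
\end{itemize}
Assumptions (A1), (A3) and (A4) are of the kind used in \cite{fmp}, and (A2)
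is the monotonicity used in \cite{lw}. For intervals, (A3) holds if $u_i$ is
$C^2$ and $\partial^2u_i/\partial x_i\partial\theta_i>0$. For finite strategy
sets, it says only that $D_i$ is strictly increasing in $\theta$.

\begin{define}[Uncertainty Game $\mathcal G_\eps$]
A \emph{shape} is a vector $w=(a_{ij},b_{ij})_{i\ne j}$ of positive numbers.
Given $w$ and $\eps>0$, player $i$ knows $\theta_i$ and knows only that
\[
\theta_j\in W_{ij}(\theta_i):=
[\theta_i-\eps a_{ij},\,\theta_i+\eps b_{ij}]\cap\Theta
\qquad\text{for each } j\neq i.
\]
This description is common knowledge.
\end{define}

The windows are error bounds. Different players may use different safety
margins, so we do not require $a_{ij}=b_{ji}$. ``Almost every shape'' refers
to Lebesgue measure.

\subsection{Optimism and Pessimism}

A \emph{profile} $s$ consists of arbitrary functions $s_i:\Theta\to X_i$.
Given $s$, type $\theta$ of player $i$ knows that the others play in
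\[
Y_i(s,\theta):=\prod_{j\ne i}s_j(W_{ij}(\theta)).
\]

\begin{define}[Uncertainty Equilibrium]
A profile $s$ is an \emph{uncertainty equilibrium} of $\mathcal G_\eps$ with
attitudes $\pi\in[0,1]^n$ if, for all $i$ and $\theta$, the strategy
$s_i(\theta)$ maximizes
\begin{equation}\label{eq:hurwicz}
\pi_i\sup_{y\in Y_i(s,\theta)}u_i(\cdot,y,\theta)
+(1-\pi_i)\inf_{y\in Y_i(s,\theta)}u_i(\cdot,y,\theta).
\end{equation}
Player $i$ is \emph{optimistic} if $\pi_i=1$ and \emph{pessimistic} if
$\pi_i=0$.
\end{define}

For large $\eps$ every window equals $\Theta$. With two players and unique
maximizers, the sets $s_i(\Theta)$ then form an uncertainty equilibrium in
the sense of \cite{lw}. With $\eps=0$, any choice of a Nash equilibrium of
each $\mathcal G_o(\theta)$ would qualify.

\subsection{Attitude Game}

For type vectors $\theta^\eps\in\Theta^n$, we write $\theta^\eps\to\theta$ if
every coordinate tends to the number $\theta$ as $\eps\to0$. We also write
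$s(\theta^\eps)=(s_i(\theta_i^\eps))_i$.

\begin{define}[Determinate Attitudes]
The attitudes $\pi$ are \emph{determinate} for $w$ if there is a function
$\xi_\pi$ such that, for all but countably many $\theta$,
$s_\eps(\theta^\eps)\to\xi_\pi(\theta)$ for every choice of uncertainty
equilibria $s_\eps$ and every $\theta^\eps\to\theta$. The limit of the
ex-post reward is then $U_i(\pi,\theta):=u_i(\xi_\pi(\theta),\theta)$.
\end{define}

\begin{define}[Attitude Game $\mathcal A$]
Let $1\in\Pi\subset[0,1]$. The game $\mathcal A$ is \emph{well defined} if
every $\pi\in\Pi^n$ is determinate. In that case the players publicly choose
attitudes in $\Pi$ and receive $U_i(\pi,\theta)$. Optimism is \emph{dominant}
for player $i$ if, for every $\pi\in\Pi^n$,
\[
U_i((1,\pi_{-i}),\theta)\ge U_i(\pi,\theta)
\quad\text{for all but countably many }\theta .
\]
\end{define}

The attitude game of \cite{lw} has $\Pi=\{0,1\}$. Dominance compares actual
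rewards, so no further decision criterion is needed in the first stage.

\section{Examples}
\label{sec:examples}

Both examples have two players, $X_i=\{0,1\}$ and $\Theta=[-1,2]$. They have
the same best responses, and for $0<\theta<1$ both $(0,0)$ and $(1,1)$ are
strict Nash equilibria. The Bayesian global game selects $(1,1)$ for
$\theta>1/2$ and $(0,0)$ for $\theta<1/2$ in both. The claims below are
derived at the end of the appendix.

\subsection{An Investment Game}

Let $u_i=x_i(x_j+\theta_i-1)$, where $x_i=1$ means investing. Both players
are in $H$. For every shape, two pessimists invest at no $\theta\in(0,1)$ in
the limit, and two optimists invest at every $\theta\in(0,1)$.

The reason is as follows. Types above $1$ invest whatever the opponent does.
An optimist of slightly lower type considers such an opponent possible, so
she invests too. The argument repeats down to type $0$. For small $\eps$ the
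optimist is then right about her opponent, unless her type is near $0$.

\subsection{An Entry Game}

Two firms consider a market with room for one. Let $x_1=1$ mean that firm 1
enters and let $x_2=1$ mean that firm 2 stays out. The types measure the
advantage of firm 1, and
\[
u_1=x_1(x_2+\theta_1-1),\qquad u_2=(1-x_2)(1-x_1-\theta_2).
\]
Now $H=\{1\}$ and $L=\{2\}$. If both firms are optimistic, then in the limit
firm 1 takes the market at every $\theta\in(0,1)$ when $b_{12}>a_{21}$, and
firm 2 does so when $b_{12}<a_{21}$. Thus the market goes to the firm whose
window extends further in the direction that it hopes for. When
$b_{12}=a_{21}$ both outcomes survive. Hence the words ``almost every shape''
cannot be removed from Theorem \ref{thm:unique} below.

\section{Uniqueness of Uncertainty Equilibrium and Convergence to Nash
Equilibrium}
\label{sec:unique}

The first result holds for all shapes and all attitudes.

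\begin{thm}[Existence and Convergence]\label{thm:limit}
Fix $\pi$ and $w$. For each $\eps>0$ there are a least uncertainty
equilibrium $s^-_\eps$ and a greatest one $s^+_\eps$, and both are
nondecreasing in the type. There are nondecreasing functions $\xi^-$ and
$\xi^+$ with the following property. If both are continuous at
$\theta\in(\alpha,\beta)$, then $\xi^\pm(\theta)$ are Nash equilibria of
$\mathcal G_o(\theta)$, and $s^\pm_\eps(\theta^\eps)\to\xi^\pm(\theta)$
whenever $\theta^\eps\to\theta$.
\end{thm}

We call such a type $\theta$ \emph{regular}. All but countably many types are
regular. By Theorem \ref{thm:limit}, $\pi$ is determinate exactly when
$\xi^-=\xi^+$ at every regular type, and we then take $\xi_\pi=\xi^+$. We add
the subscript $\pi$ or $w$ to $\xi^\pm$ when needed.

\begin{thm}[Uniqueness]\label{thm:unique}
Fix $\pi$.
\begin{enumerate}
\item For almost every shape, $\pi$ is determinate.
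\item For each $\eps>0$ and almost every shape, all uncertainty equilibria of
$\mathcal G_\eps$ agree outside a countable set of types.
\end{enumerate}
\end{thm}

\section{Every Player Prefers Optimism}
\label{sec:dominant}

We compare optimism with the other attitudes and also with rules outside the
Hurwicz family. Say that player $i$ is \emph{undominated} in a profile $s$ if
there are no $\theta$ and $x\in X_i$ with
\[
\inf_{y\in Y_i(s,\theta)}
\big[u_i(x,y,\theta)-u_i(s_i(\theta),y,\theta)\big]>0 .
\]
This holds if she uses any attitude, minimizes her maximum regret, or
maximizes her expected reward under any belief on her windows. Her rule may
vary with her type.

\begin{thm}[Dominance]\label{thm:dominant}
Fix $w$, a player $i$ and attitudes $\pi_{-i}$.
\begin{enumerate}
\item Let $\pi'=(\pi_i',\pi_{-i})$ with $\pi_i'\ge\pi_i$, and let $\theta$ be
regular for $\pi$ and $\pi'$. For either choice of the sign,
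\[
u_i(\xi^\pm_{\pi'}(\theta),\theta)\ge u_i(\xi^\pm_{\pi}(\theta),\theta).
\]
\item Suppose that $(1,\pi_{-i})$ is determinate and that $\theta$ is regular
for it. Let $s_\eps$ be any profiles in which every $j\ne i$ maximizes
\eqref{eq:hurwicz} with attitude $\pi_j$ and player $i$ is undominated. Then,
whenever $\theta^\eps\to\theta$,
\[
\limsup_{\eps\to0}u_i(s_\eps(\theta^\eps),\theta_i^\eps)
\le U_i((1,\pi_{-i}),\theta).
\]
\end{enumerate}
Consequently, if $\Pi$ is finite or countable, then for almost every shape
$\mathcal A$ is well defined and optimism is dominant for every player.
\end{thm}

An attitude has two effects. It distorts the player's own response, and it
changes which equilibrium the others play. At a regular type the first effect
vanishes with $\eps$, while the second need not.

\section{What Optimists Play}
\label{sec:play}

Fix the strategies of one camp. By (A1), the game among the members of the
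other camp has a least and a greatest Nash equilibrium \cite{mr,topkis}. By
(A2), the greatest is the best one for every member of $H$, and the least is
the best one for every member of $L$.

\begin{define}[Camp Equilibrium]
A strategy vector $x=(x_H,x_L)$ is a \emph{camp equilibrium} of
$\mathcal G_o(\theta)$ if $x_H$ is the greatest equilibrium among $H$ given
$x_L$, and $x_L$ is the least equilibrium among $L$ given $x_H$.
\end{define}

\begin{thm}[Selection]\label{thm:camp}
Let all players be optimistic.
\begin{enumerate}
\item For every shape and every regular $\theta$, both $\xi^-(\theta)$ and
$\xi^+(\theta)$ are camp equilibria.
\item If $H$ or $L$ is empty, the attitudes are determinate for every shape.
At every regular $\theta$, each player weakly prefers the selected
equilibrium to every other Nash equilibrium of $\mathcal G_o(\theta)$.
\item Let $I\subset\Theta$ be an open interval. There is a single function
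$g$ such that, for every shape, $\xi^-=\xi^+=g$ almost everywhere on $I$, if
and only if $\mathcal G_o(\theta)$ has a unique camp equilibrium for almost
every $\theta\in I$.
\end{enumerate}
\end{thm}

In case 2 there are no exceptional shapes. By Theorem \ref{thm:dominant}, no
player then gains in the limit by leaving optimism on her own, whatever the
shape.

\section{Finite Games Reduce to Mean-Payoff Games}
\label{sec:finite}

Let $\lambda_i=\pi_i$ for $i\in H$ and $\lambda_i=1-\pi_i$ for $i\in L$. For
$y,z\in X_{-i}$, define
\begin{equation}\label{eq:R}
R_i(y,z,\theta):=\arg\max_{x\in X_i}
\big[(1-\lambda_i)u_i(x,y,\theta)+\lambda_iu_i(x,z,\theta)\big].
\end{equation}
In this section the sets $X_i$ are finite. Call $\theta\in(\alpha,\beta)$
\emph{strict} for $\pi$ if every $R_i(y,z,\theta)$ has a single element,
denoted $r_i(y,z,\theta)$. By (A3), all but finitely many types are strict.

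For a strict $\theta$, we define a zero-sum game $\Gamma$ between two
auxiliary players, Max and Min. A position $(i,x)$, with $x\in X_i$, stands
for the claim that player $i$ plays at least $x$. One round goes as follows.
\begin{itemize}
\item If $x=\min X_i$, the position is \emph{trivial}. Play stays there and
the weight of the round is $1$.
\item Otherwise Max chooses a \emph{justification}, which is a pair $(y,z)$
with $r_i(y,z,\theta)\ge x$. Min then chooses $j\ne i$ and moves either to
$(j,y_j)$ with weight $-a_{ij}$ or to $(j,z_j)$ with weight $b_{ij}$.
\item If there is no justification, play stays at $(i,x)$ with weight $-1$.
\end{itemize}
Max maximizes the long-run average weight per round. Let $v(i,x)$ be the
value of this mean-payoff game.

\begin{thm}[Finite Games]\label{thm:finite}
Let the strategy sets be finite.
\begin{enumerate}
\item For all $\pi$ and $w$, every strict type $\theta$ is regular, and
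\[
\xi_i^+(\theta)=\max\{x: v(i,x)\ge0\},\qquad
\xi_i^-(\theta)=\max\{x: v(i,x)>0\}.
\]
On some neighborhood of $\theta$, $s_\eps^\pm=\xi^\pm(\theta)$ for all small
$\eps$.
\item Suppose that the entries of $w$ are linearly independent over
$\mathbb Q$. Then $\mathcal A$ is well defined with $\Pi=[0,1]$, and optimism
is dominant for every player. Moreover, let $\theta$ be strict for $\pi$ and
for $\pi'=(1,\pi_{-i})$. If $\xi_{\pi'}(\theta)\ne\xi_\pi(\theta)$, then
$U_i(\pi',\theta)>U_i(\pi,\theta)$.
\item Let $\pi$ and $w$ be rational and written in binary. Let each reward at
a strict $\theta$ be given as a rational table over the strategies of the
players on whom it depends. Deciding whether $\xi^+_i(\theta)\ge x$ is
polynomial-time equivalent to deciding whether a mean-payoff game has a
nonnegative value. This remains true if all players are optimistic, have two
strategies, and depend on at most two others.
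\end{enumerate}
\end{thm}

By part 2, optimism is strictly better whenever it changes the outcome. By
part 3 and \cite{zp}, the selection problem is in
$\mathrm{NP}\cap\mathrm{coNP}$.

\section{Conclusions}
\label{sec:conclusion}

Under (A1)--(A4), with vanishing uncertainty and for almost every shape, the
strategic choice of attitudes recommends one decision criterion and one Nash
equilibrium without using any probability. The criterion is optimism. When
the externalities have a common sign, the equilibrium is the payoff-dominant
one.

As in \cite{lw}, attitudes are observed and binding. The dominance is weak
and concerns the limit. In particular, where $\mathcal G_o(\theta)$ has a
unique equilibrium, all attitudes have the same limit reward, and our results
do not rank them at a fixed $\eps$. Games without complements or without
monotone externalities are not covered.

\section*{Appendix}
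\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Preliminaries}

Let $\bot$ and $\top$ be the least and greatest elements of $X=\prod_iX_i$.
Changing the sign of all strategies and types preserves (A1)--(A4). It
exchanges $H$ with $L$, $a$ with $b$, $\lambda_i$ with $1-\lambda_i$, and
least with greatest. We use this symmetry under the name \emph{duality}.

Since $Y_i(s,\theta)$ is a product, its coordinatewise infimum and supremum
lie in its closure. By (A2) and continuity, the set of maximizers of
\eqref{eq:hurwicz} is therefore
$R_i(\inf Y_i(s,\theta),\sup Y_i(s,\theta),\theta)$, with $R_i$ as in
\eqref{eq:R}. Let $r_i^-$ and $r_i^+$ be the least and greatest elements of
$R_i$. We extend them to $\theta\in\R$ by using the nearest point of
$\Theta$. By (A4), they equal $\min X_i$ for $\theta\le\alpha$ and $\max X_i$
for $\theta\ge\beta$. Below, $(\cdot)_+$ is the coordinatewise positive part.

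\begin{lem}\label{lem:br}
The maps $r_i^\pm$ are nondecreasing in $(y,z,\theta)$, and in $\lambda_i$
when $y\le z$. Moreover,
\[
r_i^+(y,z,\theta)\le r_i^-(y',z',\theta')\quad\text{if}\quad
\theta'-\theta>\kappa\max\{\|(y-y')_+\|,\|(z-z')_+\|\}.
\]
\end{lem}

\begin{proof}
The gain from raising $x$ to $x'$ in \eqref{eq:R} is
\[
(1-\lambda_i)D_i(x,x';y,\theta)+\lambda_iD_i(x,x';z,\theta).
\]
It has the stated monotonicity by (A1) and (A3). Hence so do the least and
greatest maximizers \cite{topkis}.

The second claim is clear if $\theta<\alpha$ or $\theta'>\beta$, so let both
types be in $\Theta$. By monotonicity we may replace $y'$ by $y\wedge y'$ and
$z'$ by $z\wedge z'$. Suppose that
$x:=r_i^-(y',z',\theta')<x':=r_i^+(y,z,\theta)$. The gain from $x$ to $x'$ is
nonnegative at $(y,z,\theta)$. By (A3) it is positive at $(y',z',\theta')$,
which contradicts the optimality of $x$.
\end{proof}

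Let $\mathcal M$ be the complete lattice of nondecreasing maps $\R\to X$. For
$s\in\mathcal M$, write
$s(\theta-\eps a_i):=(s_j(\theta-\eps a_{ij}))_{j\ne i}$, and define
$s(\theta+\eps b_i)$ in the same way. The operators
\[
(T^\pm s)_i(\theta):=
r_i^\pm\big(s(\theta-\eps a_i),s(\theta+\eps b_i),\theta\big)
\]
are monotone maps of $\mathcal M$ into itself. By Tarski's theorem, $T^+$ has
a greatest fixed point $s_\eps^+$, and
\begin{equation}\label{eq:tarski}
s\in\mathcal M,\ s\le T^+s\quad\Longrightarrow\quad s\le s^+_\eps .
\end{equation}
Dually, $T^-$ has a least fixed point $s_\eps^-$. Write $w\preceq w'$ if
$a\ge a'$ and $b\le b'$. The operators $T^\pm$ are nondecreasing in $\lambda$
and in $w$, and hence so are $s^\pm_\eps$.

\begin{lem}\label{lem:bound}
Let $s$ be a profile, not necessarily monotone, such that
\[
s_i(\theta)\le r_i^+(\inf Y_i(s,\theta),\sup Y_i(s,\theta),\theta)
\]
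for all $i$ and $\theta\in\Theta$. Then $s\le s^+_\eps$.
\end{lem}

\begin{proof}
The hypothesis gives $s(\alpha)=\bot$. Extend $s$ to $\R$ by its values at
the endpoints, and let $\hat s(\theta)=\sup_{\tau\le\theta}s(\tau)$. For
$\theta\in\Theta$,
\[
\inf Y_i(s,\theta)\le s(\theta-\eps a_i)\le\hat s(\theta-\eps a_i),\qquad
\sup Y_i(s,\theta)\le\hat s(\theta+\eps b_i).
\]
Thus $s\le T^+\hat s$ on $\Theta$, and this also holds outside $\Theta$.
Since $T^+\hat s$ is nondecreasing, $\hat s\le T^+\hat s$. Now apply
\eqref{eq:tarski}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

The maps $s^\pm_\eps$ equal $\bot$ on $(-\infty,\alpha]$ and $\top$ on
$[\beta,\infty)$. For either map $s$, it follows that
$\inf Y_i(s,\theta)=s(\theta-\eps a_i)$ and
$\sup Y_i(s,\theta)=s(\theta+\eps b_i)$. So both are uncertainty equilibria.
By Lemma \ref{lem:bound} and its dual, all others lie between them.

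For $\theta\in\R$, a \emph{$\theta$-front} is a map $\phi\in\mathcal M$ with
$\phi(t)=\bot$ for $t\le0$ and
\begin{equation}\label{eq:front}
\phi_i(t)\le r_i^+\big(\phi(t-a_i),\phi(t+b_i),\theta\big)
\quad\text{for all } i,t.
\end{equation}
A \emph{dual $\theta$-front} is a map $\psi\in\mathcal M$ with $\psi(t)=\top$
for $t\ge0$ and $\psi_i(t)\ge r_i^-(\psi(t-a_i),\psi(t+b_i),\theta)$ for all
$i,t$. The constant maps $\bot$ and $\top$ are examples of the two kinds.
Define
\[
\xi^+(\theta):=\sup_\phi\phi(+\infty),\qquad
\xi^-(\theta):=\inf_\psi\psi(-\infty).
\]
By Lemma \ref{lem:br}, both are nondecreasing in $\theta$, $\lambda$ and $w$.
We claim that, for $\theta<\theta'$,
\begin{equation}\label{eq:sandwich}
\xi^\pm(\theta)\le\liminf_{\eps\to0}s^\pm_\eps(\theta'),\qquad
\limsup_{\eps\to0}s^\pm_\eps(\theta)\le\xi^\pm(\theta').
\end{equation}
By duality it suffices to treat the sign $+$.

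Let $\phi$ be a $\theta$-front and put $s(\tau)=\phi((\tau-\theta)/\eps)$.
Then $s\le T^+s$. Indeed, $s(\tau)=\bot$ for $\tau\le\theta$, and for
$\tau>\theta$ we use \eqref{eq:front} and the monotonicity of $r_i^+$ in the
type. By \eqref{eq:tarski},
$s^+_\eps(\theta')\ge\phi((\theta'-\theta)/\eps)$, which tends to
$\phi(+\infty)$. This proves the first inequality.

For the second, let $s=s^+_\eps$, $\eta=(\theta'-\theta)/2$ and
$m=\max b_{ij}$. The interval $[\theta,\theta+\eta]$ contains
$\lfloor\eta/(\eps m)\rfloor$ consecutive intervals of length $\eps m$. The
norms of the increments of $s$ over them add up to at most $\|\top-\bot\|$.
So for small $\eps$ there is $\tau\in[\theta,\theta+\eta]$ with
\[
\kappa\|s(\tau+\eps m)-s(\tau)\|<\eta .
\]
Put $\phi(t)=s(\min\{\alpha+\eps t,\tau\})$, which equals $\bot$ for $t\le0$.
Suppose first that $\sigma:=\alpha+\eps t\le\tau$. Then
\[
\phi(t-a_i)=s(\sigma-\eps a_i),\qquad
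\kappa\|s(\sigma+\eps b_i)-\phi(t+b_i)\|<\eta\le\theta'-\sigma .
\]
Since $\phi_i(t)=(T^+s)_i(\sigma)$, Lemma \ref{lem:br} gives
\eqref{eq:front} with $\theta'$ in place of $\theta$. For larger $t$, the left
side of \eqref{eq:front} is constant and the right side is nondecreasing.
Hence $\phi$ is a $\theta'$-front, and
$s(\theta)\le s(\tau)=\phi(+\infty)\le\xi^+(\theta')$. This proves
\eqref{eq:sandwich}.

Let $\theta$ be regular and $\theta^\eps\to\theta$. For each $\eta>0$,
monotonicity and \eqref{eq:sandwich} place all limit points of
$s^\pm_\eps(\theta^\eps)$ between $\xi^\pm(\theta-\eta)$ and
$\xi^\pm(\theta+\eta)$. Letting $\eta\to0$ gives the convergence. Finally,
\[
s^\pm_{\eps,i}(\theta)\in
R_i\big(s^\pm_\eps(\theta-\eps a_i),s^\pm_\eps(\theta+\eps b_i),\theta\big),
\]
and the first two arguments both tend to $\xi^\pm_{-i}(\theta)$. Since $u_i$
is continuous, $\xi^\pm_i(\theta)$ is a best response to
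$\xi^\pm_{-i}(\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

Let $w^\delta=(a_{ij}-\delta,b_{ij}+\delta)_{i\ne j}$, for those real
$\delta$ that leave all entries positive. This moves every window up by
$\eps\delta$.

\begin{lem}\label{lem:slide}
If $\delta>0$ and $\theta<\theta'$, then
$s^+_{\eps,w}(\theta)\le s^-_{\eps,w^\delta}(\theta')$ for every $\eps$, and
$\xi^+_w(\theta)\le\xi^-_{w^\delta}(\theta')$.
\end{lem}

\begin{proof}
Write $s=s^+_{\eps,w}$ and $s'=s^-_{\eps,w^\delta}$. Call $t>0$ \emph{good}
if $s(\tau)\le s'(\tau+t)$ for all $\tau$. The number $\beta-\alpha$ is good,
since for each $\tau$ either the left side is $\bot$ or the right side is
$\top$. Let $t$ be good and let $t'>0$ satisfy $t'+\eps\delta\ge t$. By Lemma
\ref{lem:br},
\begin{align*}
s_i'(\tau+t')
&=r_i^-\big(s'(\tau+t'+\eps\delta-\eps a_i),\,
            s'(\tau+t'+\eps\delta+\eps b_i),\,\tau+t'\big)\\
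&\ge r_i^-\big(s(\tau-\eps a_i),s(\tau+\eps b_i),\tau+t'\big)\\
&\ge r_i^+\big(s(\tau-\eps a_i),s(\tau+\eps b_i),\tau\big)=s_i(\tau).
\end{align*}
So $t'$ is good. Every positive number is reached in finitely many such
steps, which proves the first claim. For the second, apply the first to two
points strictly between $\theta$ and $\theta'$ and use \eqref{eq:sandwich}.
\end{proof}

Let $J^\pm(w)=\sum_i\int_\Theta\xi^\pm_{w,i}(\theta)\,d\theta$. We have
$\xi^-\le\xi^+$ at regular types. Together with Lemma \ref{lem:slide}, this
gives
\begin{equation}\label{eq:J}
J^+(w^{-\delta})\le J^-(w)\le J^+(w)\quad\text{for small }\delta>0 .
\end{equation}
The function $J^+$ is nondecreasing for $\preceq$, and
$w^{-\delta}\preceq w'\preceq w^\delta$ whenever
$\|w'-w\|_\infty\le\delta$. Hence $J^+$ is continuous at $w$ as soon as the
monotone function $\delta\mapsto J^+(w^\delta)$ is continuous at $0$. So the
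set of discontinuities of $J^+$ meets each line $\{w^\delta\}$ in a countable
set. The set of discontinuities of any function is Borel, and therefore this
one has measure zero by Fubini's theorem.

At every other shape, \eqref{eq:J} gives $J^-(w)=J^+(w)$. Then $\xi^-=\xi^+$
almost everywhere, and so at every regular type. This proves part 1.

For part 2, repeat the argument with $s^\pm_\eps$ in place of $\xi^\pm$. For
almost every shape these two maps agree at all their common continuity points
in $(\alpha,\beta)$, and every equilibrium lies between them. \qed

\subsection{Proof of Theorem \ref{thm:dominant}}

By duality, assume that $i\in H$, so that $\lambda_i=\pi_i$. The function
$V_i(y,\theta):=\max_xu_i(x,y,\theta)$ is continuous, and it is nondecreasing
in $y$.

\emph{Part 1.} We have $\xi^\pm_{\pi'}\ge\xi^\pm_\pi$. By Theorem
\ref{thm:limit}, the two rewards equal
$V_i(\xi^\pm_{\pi',-i}(\theta),\theta)$ and
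$V_i(\xi^\pm_{\pi,-i}(\theta),\theta)$. The claim follows.

\emph{Part 2.} Define $r^+$ and $s^+_\eps$ using the attitudes
$(1,\pi_{-i})$. Fix a type $\tau$, let $z=\sup Y_i(s_\eps,\tau)$, and let
$x^*$ be the greatest maximizer of $u_i(\cdot,z,\tau)$. For $x>x^*$ and
$y\le z$,
\[
D_i(x^*,x;y,\tau)\le D_i(x^*,x;z,\tau)<0 .
\]
Since player $i$ is undominated, $s_{\eps,i}(\tau)\le x^*$. Since
$\lambda_i=1$, we have $x^*=r_i^+(y,z,\tau)$ for every $y$. So the hypothesis
of Lemma \ref{lem:bound} holds for player $i$. It holds for the others
because they maximize \eqref{eq:hurwicz}. Hence $s_\eps\le s^+_\eps$, and
\[
u_i(s_\eps(\theta^\eps),\theta_i^\eps)
\le V_i(s^+_{\eps,-i}(\theta^\eps),\theta_i^\eps)
\longrightarrow U_i((1,\pi_{-i}),\theta).
\]

The last assertion follows from part 1 and Theorem \ref{thm:unique}, because
$\Pi^n$ is countable. \qed

\subsection{Proof of Theorem \ref{thm:camp}}

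Let $\BR_i^\pm(y,\theta)=r_i^\pm(y,y,\theta)$ be the extreme best responses
under full information. Now $\lambda_i=1$ on $H$ and $\lambda_i=0$ on $L$. So
both $s=s^-_\eps$ and $s=s^+_\eps$ satisfy
\begin{equation}\label{eq:opt}
\begin{aligned}
s_i(\tau)&\ge\BR_i^-(s(\tau+\eps b_i),\tau)&&(i\in H),\\
s_i(\tau)&\ge\BR_i^-(s(\tau-\eps a_i),\tau)&&(i\in L).
\end{aligned}
\end{equation}
When the camp in question is nonempty, let $B=\min_{i\in H,\,j\neq i}b_{ij}$
and $A=\max_{i\in L,\,j\neq i}a_{ij}$.

\emph{Part 1.} Fix a sign and drop it from $s^\pm_\eps$ and $\xi^\pm$. Let
$x_L=\xi_L(\theta)$, and let $x_H$ be any equilibrium among $H$ given $x_L$.
Since $\xi(\theta)$ is a Nash equilibrium, by duality it suffices to show that
$\xi_H(\theta)\ge x_H$ when $H$ is nonempty.

Take a regular $\theta_1>\theta$, and $\eps$ so small that
$\kappa\|s_L(\theta)-x_L\|<\theta_1-\theta$. Suppose that $s_H\ge x_H$ on
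$[t,\infty)$, as is true for $t=\beta$. Let
$\tau\ge\max\{\theta_1,t-\eps B\}$, $i\in H$ and $z=s(\tau+\eps b_i)$. Then
$z_j\ge x_j$ for $j\in H\setminus\{i\}$, and $z_j\ge s_j(\theta)$ for
$j\in L$. Hence $\kappa\|(x_{-i}-z)_+\|<\tau-\theta$. By \eqref{eq:opt} and
Lemma \ref{lem:br},
\begin{equation}\label{eq:step}
s_i(\tau)\ge\BR_i^-(z,\tau)\ge\BR_i^+(x_{-i},\theta)\ge x_i .
\end{equation}
After finitely many such steps, $s_H(\theta_1)\ge x_H$. Let $\eps\to0$ and
then $\theta_1\downarrow\theta$.

\emph{Part 2.} If $L$ is empty, the only camp equilibrium is the greatest
Nash equilibrium. Every player weakly prefers it to the others because $V_i$
is nondecreasing in $y$. Now use part 1. The case of empty $H$ is dual.

\emph{Part 3.} Sufficiency follows from part 1. For necessity we may assume
that both camps are nonempty. We first prove the following claim. \emph{If $x$
is a camp equilibrium of $\mathcal G_o(\theta)$ and $\theta<\theta_1<\beta$,
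then there is a shape for which $\xi^-(\theta')\ge x$ for all
$\theta'>\theta_1$.}

Let $y^0=\bot_L$, and let $y^{k+1}_i=\BR_i^-((x_H,y^k)_{-i},\theta)$ for
$i\in L$. This sequence is nondecreasing and bounded by $x_L$. By continuity
of the rewards, its limit is an equilibrium among $L$ given $x_H$. The limit
is therefore $x_L$. Choose $K$ with $\kappa\|x_L-y^K\|<\theta_1-\theta$, and
choose a shape with $B>KA$.

Let $s=s^-_\eps$, and suppose that $s_H\ge x_H$ on $[t,\infty)$ for some
$t\ge\theta_1$. By \eqref{eq:opt} and induction on $k$,
\[
s_L\ge y^k\quad\text{on }[t+k\eps A,\infty).
\]
If $i\in H$ and $\tau\ge\max\{\theta_1,t-\eps(B-KA)\}$, then
$z=s(\tau+\eps b_i)$ satisfies $z\ge(x_H,y^K)_{-i}$. So \eqref{eq:step} holds
again. Starting from $t=\beta$, we reach $t=\theta_1$ in finitely many steps.
Thus $s\ge(x_H,y^k)$ on $[\theta_1+k\eps A,\infty)$ for all $k$ and $\eps$.
Let $\eps\to0$, use \eqref{eq:sandwich}, and let $k\to\infty$. This proves the
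claim.

Now suppose that $g$ exists. We may take it to be $\xi^+$ for one fixed shape,
so that it is nondecreasing. Let $\theta\in I$ be a continuity point of $g$,
and let $x$ be a camp equilibrium of $\mathcal G_o(\theta)$. By the claim,
$x\le g(\theta')$ for types $\theta'>\theta$ arbitrarily close to $\theta$.
Hence $x\le g(\theta)$. By duality $x\ge g(\theta)$. So there is at most one
camp equilibrium at such $\theta$. By part 1 there is at least one at almost
every $\theta$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

We use positional determinacy \cite{em,gkk}: a finite mean-payoff game has a
value, and each player has a positional strategy that is optimal from every
position. In particular, each value is the mean weight of a cycle. Passing
between strategies and potentials, as we do below, is a standard technique
for these games \cite{gkk,agg}.

\emph{Part 1.} The maps $r_i(\cdot,\cdot,\tau)$ do not depend on $\tau$ near
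a strict type $\theta$. Hence neither do the fronts, the dual fronts and
$\xi^\pm$. So $\theta$ is regular. Since $X$ is finite, the last assertion of
part 1 follows from \eqref{eq:sandwich}. It remains to prove the two
formulas. We write $p\xrightarrow{c}q$ for a round from $p$ to $q$ with
weight $c$.

\emph{(a) $\xi^+_i(\theta)\le\max\{x:v(i,x)\ge0\}$.} Let $\phi$ be a
$\theta$-front. For a nontrivial position $p=(i,x)$ with
$x\le\phi_i(+\infty)$, let $k(p)=\inf\{t:\phi_i(t)\ge x\}\in[0,\infty)$. The
pair $(\phi(t-a_i),\phi(t+b_i))$ is constant for $t$ slightly greater than
$k(p)$, and it is a justification by \eqref{eq:front}. Let Max choose it. Each
resulting round $p\xrightarrow{c}q$ ends either at a trivial position or at a
position with $k(q)\le k(p)+c$. So a play from $p$ either reaches a trivial
position or has all partial sums of weights at least $-k(p)$. Thus
$v(p)\ge0$.

\emph{(b) The reverse inequality.} Fix an optimal positional strategy of Max.
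It keeps the play in $P=\{v\ge0\}$, and every cycle in $P$ consistent with it
has nonnegative weight. For $p\in P$, let $-k(p)$ be the least total weight of
a finite consistent path from $p$, the empty path included. Then
$0\le k(p)<\infty$, and $k(q)\le k(p)+c$ for every consistent round
$p\xrightarrow{c}q$.

Let $\phi_i(t)$ be the largest $x$ with $(i,x)\in P$ and $k(i,x)<t$, or
$\min X_i$ if there is none. Then $\phi\in\mathcal M$ and $\phi(t)=\bot$ for
$t\le0$. Suppose that $\phi_i(t)=x>\min X_i$. Since $v(i,x)\ge0$, a
justification exists at $(i,x)$. Let $(y,z)$ be the one that Max chooses. For
each $j\neq i$, the positions $(j,y_j)$ and $(j,z_j)$ are in $P$, and
\[
k(j,y_j)<t-a_{ij},\qquad k(j,z_j)<t+b_{ij}.
\]
Hence $\phi(t-a_i)\ge y$ and $\phi(t+b_i)\ge z$, which gives
\eqref{eq:front}. So $\phi$ is a $\theta$-front, and
$\phi_i(+\infty)=\max\{x:(i,x)\in P\}$.

\emph{(c) $\xi^-_i(\theta)\ge\max\{x:v(i,x)>0\}$.} Replacing $w$ by
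$w^{-\delta}$ lowers each weight by at most $\delta$. For small $\delta>0$,
positive values therefore stay nonnegative. By (b), the right side is at most
$\xi^+_{w^{-\delta},i}(\theta)$. Now use Lemma \ref{lem:slide} and the fact
that $\xi^-_w$ is constant near $\theta$.

\emph{(d) The reverse inequality.} Fix an optimal positional strategy of Min.
It keeps the play in $Q=\{v\le0\}$, which contains no trivial position, and
every consistent cycle in $Q$ has nonpositive weight. For $p\in Q$, let
$-k(p)$ be the greatest total weight of a finite consistent path from $p$,
the empty path included. Then $-\infty<k(p)\le0$, and $k(q)\ge k(p)+c$ for
every consistent round $p\xrightarrow{c}q$.

Let $\psi_i(t)$ be the largest $x$ such that $k(i,x')\le t$ for all $x'\le x$
with $(i,x')\in Q$. Then $\psi\in\mathcal M$ and $\psi(t)=\top$ for $t\ge0$.
Put $y=\psi(t-a_i)$ and $z=\psi(t+b_i)$, and let $(i,x')\in Q$ with
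$x'\le r_i(y,z,\theta)$. Max may choose $(y,z)$ at $(i,x')$. Min replies with
a round $(i,x')\xrightarrow{c}q$, where $q=(j,\psi_j(t+c))\in Q$ for some
$j$. By the definition of $\psi$, $k(q)\le t+c$, and so $k(i,x')\le t$. This
shows that $\psi_i(t)\ge r_i(y,z,\theta)$. Hence $\psi$ is a dual
$\theta$-front. Since $k$ is finite on $Q$, the position
$(i,\psi_i(-\infty))$ is not in $Q$. Therefore
$\xi_i^-(\theta)\le\psi_i(-\infty)\le\max\{x:v(i,x)>0\}$.

\emph{Part 2.} Apart from the loops of weight $\pm1$, the weight of a cycle is
a nonempty sum of terms $-a_{ij}$ and $b_{ij}$. By independence it is not
zero. So $v$ never vanishes, and every $\pi$ is determinate by part 1.
Dominance follows from Theorem \ref{thm:dominant}.

Let $x=\xi_\pi(\theta)$ and $x'=\xi_{\pi'}(\theta)$. Say that Max wins a
position if its value is positive, and that Min wins it otherwise. A
justification for one strategy also justifies every lower one. So Max wins
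$(j,\tilde x)$ exactly when $\tilde x$ is at most the selected strategy of
player $j$.

Suppose that $x_i=x_i'$. Then each position of player $i$ has the same winner
in the two games $\Gamma$ defined by $\pi$ and $\pi'$. These games differ only
in the moves available at those positions. The winner of any position in the
first game therefore wins it in the second: she follows her optimal strategy
for the first game until a position of player $i$ is reached, and then
switches to her optimal strategy for the second. Hence $x=x'$.

Thus $x\ne x'$ implies $x_i\ne x_i'$. We have $x'\ge x$ if $i\in H$ and
$x'\le x$ if $i\in L$. By (A2) and the uniqueness of best responses at a
strict type,
\[
u_i(x,\theta)\le u_i(x_i,x'_{-i},\theta)<u_i(x',\theta).
\]

\emph{Part 3.} Suppose that a justification remains one after some of its
coordinates are lowered to the least strategies. This only replaces some of
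Min's moves by moves to trivial positions, so Max can still secure a
nonnegative value wherever she could before. We may therefore fix at their
least values the coordinates on which $u_i$ does not depend. Then $\Gamma$ has
polynomial size, and part 1 gives one reduction.

Conversely, take a mean-payoff game with integer edge weights $c_e$. By
inserting vertices and edges of weight zero, assume that each vertex has one
or two outgoing edges. Let $m$ be the number of vertices. Create a player with
strategies $\{0,1\}$ for each vertex and for each edge.
\begin{itemize}
\item For a vertex $p$, let $g_p$ be the maximum of $x_e$ over its outgoing
edges if $p$ belongs to Max, and the minimum if it belongs to Min. Put
$d_p=1$.
\item For an edge $e$ with head $q$, let $g_e=x_q$ and $d_e=4mc_e+1$.
\end{itemize}
Let $\Theta=[-1,1]$ and $a_{ij}=b_{ij}=|d_i|$. Set
\[
u_i=\begin{cases}
x_i(g_i+\theta_i-\tfrac12)&\text{if }d_i>0,\\
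x_i(g_i+\theta_i-\tfrac12)-g_i&\text{if }d_i<0.
\end{cases}
\]
Assumptions (A1)--(A4) hold with $H=\{i:d_i>0\}$. When all players are
optimistic, the type $0$ is strict, with $r_i(y,z,0)=g_i(z)$ for $i\in H$ and
$r_i(y,z,0)=g_i(y)$ for $i\in L$.

As above, we may restrict Max to minimal justifications. We may also delete
Min's moves to trivial positions, which lose for her. What remains of $\Gamma$
is the given game with each edge subdivided and with weight $d_i$ on leaving
$(i,1)$. A simple cycle of length $\ell\le m$ and weight $c$ now has weight
$4mc+2\ell$. This is positive if $c\ge0$ and negative if $c<0$. By positional
determinacy and part 1, the given game has a nonnegative value at $p$ exactly
when $\xi_p^+(0)=1$. \qed

\subsection{Derivation of the Examples}

Let $0<\theta<1$ and $\pi\in\{0,1\}^2$. In both examples $\theta$ is strict,
with $r_i(y,z,\theta)=z$ if $\lambda_i=1$ and $r_i(y,z,\theta)=y$ if
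$\lambda_i=0$. So $\Gamma$ reduces to one cycle through the positions $(1,1)$
and $(2,1)$. In the investment game its weight is $b_{12}+b_{21}>0$ for two
optimists and $-a_{12}-a_{21}<0$ for two pessimists. In the entry game its
weight for two optimists is $b_{12}-a_{21}$. The claims follow from part 1 of
Theorem \ref{thm:finite}.

\end{document}
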